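\documentclass[11pt,pre,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The capacity of stable learning rules for the material tempotron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tempotron classifies a spike pattern according to whether its potential crosses a threshold in at least one of $K$ time bins. With $N$ synapses of value $\pm1$, it is predicted to store one bit per synapse at large $K$. We determine how much of this capacity is accessible to stable learning rules, whose output changes on average in few synapses when a small fraction of the training patterns is redrawn. These include randomly rounded polynomials of bounded degree and Lipschitz message-passing schemes with a bounded number of iterations. For independent Bernoulli spikes, with a fraction $f'$ of the patterns requiring a response, and with $N\to\infty$ before $K\to\infty$, the answer is
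\[
(1+o(1))\,\frac{(\log\log K)^2}{4f'\log K}
\]
patterns per synapse. A new multiscale Hebbian rule, which is stable and runs in time linear in the size of the input, learns without error up to this load. Above it we find the optimal training performance of stable rules, which at any fixed load falls to chance as $K\to\infty$.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Sensory neurons can signal a stimulus through the timing of a few spikes \cite{JB}, and a downstream neuron has to learn to read this code by changing its synapses. The tempotron of G\"utig and Sompolinsky \cite{GS} is a minimal model of the task. It must fire on \emph{target} patterns, at a time of its own choosing, and stay silent on \emph{null} patterns. Rubin, Monasson and Sompolinsky \cite{RMS} argued that this freedom raises the capacity of continuous synapses to $\log\log K/(2\log2)$, where $K$ is the number of effectively independent time bins.

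Baldassi, Braunstein and Zecchina \cite{BBZ} studied the ``material'' tempotron, whose synapses are binary. Their replica calculation gives one bit per synapse at large $K$, the most that binary weights can hold. They also proposed two learning protocols, the better of which reaches almost $0.8$ patterns per synapse in simulations at $K=10$. Together these findings suggest that spike timing might allow a simple protocol to fill a binary synapse completely. Whether this happens at large $K$ was left open.

We settle the question for stable learning rules, in the discrete-time model with $\pm1$ weights and with the number of synapses sent to infinity before $K$. The largest load which such rules can learn is $(1+o(1))\alpha_*$, where
\begin{equation}
\alpha_*=\frac{(\log\log K)^2}{4f'\log K}\label{eq:astar}
\end{equation}
and $f'$ is the fraction of targets. Thus the learnable load vanishes in the very limit in which the predicted capacity becomes optimal. The value (\ref{eq:astar}) is attained by an explicit rule that learns different patterns at different scales of synaptic change.

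Obstructions to stable algorithms originate in the overlap gap method \cite{GaS}. For the Gaussian binary perceptron they have been located up to logarithmic factors at small symmetric margin \cite{GKPX} and at large negative margin \cite{LSZ}. For the square wave perceptron, Benedetti et al.\ \cite{SWP} find a capacity tending to one together with an overlap gap threshold tending to zero. The closest work is that of Huang, Sellke and Sun \cite{HSS}, who characterize by a stochastic control problem what Lipschitz algorithms can achieve with scalar Gaussian constraints. Our Lemma~\ref{lem:level} is a version of their budget constraint. Like theirs, it rests on trees of correlated instances \cite{HS1,HS2} and on Subag's uniform concentration \cite{Subag}. We prove it directly, for Bernoulli spikes and constraints on $K$ bins, and we assume stability only on average. The main new steps are the sharp asymptotic solution of the resulting control problem and the rule which attains it.

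\paragraph{The model}

There are $N$ weights $J_i\in\{-1,1\}$ and $M=\lfloor\alpha N\rfloor$ patterns $\xi^\mu\in\{0,1\}^{K\times N}$. All entries are independent and equal to $1$ with probability $f\in(0,1)$. This probability may depend on $K$ but not on $N$, so the sparse choice $f=1-(1-f')^{1/K}$ of \cite{BBZ} is included. Each pattern is independently labelled as a target with a fixed probability $f'\in(0,1)$. The device fires on pattern $\mu$ if $\max_t\sum_iJ_i\xi^\mu_{ti}>\theta$. Put
\[
\hat\xi=\frac{\xi-f}{\sqrt{f(1-f)}},\qquad h^\mu(w)=\frac{\hat\xi^\mu w}{\sqrt N}\in\R^K,\qquad
\vartheta=\frac{\theta-f\sum_iJ_i}{\sqrt{Nf(1-f)}}.
\]
The firing condition then reads $\max_th_t^\mu(J)>\vartheta$.

We measure performance by the \emph{discrimination} $\mathcal D$, the fraction of targets on which the device fires minus the fraction of null patterns on which it fires. Perfect learning is $\mathcal D=1$, and chance is $\mathcal D=0$.

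``With high probability'' (w.h.p.) refers to $N\to\infty$ at fixed $K$, and $o_K(1)$ to the subsequent limit $K\to\infty$. We write $\phi$ for the standard Gaussian density and $H(x)=\int_x^\infty\phi$. Define $\kappa$ and $L$ by
\[
KH(\kappa)=1,\qquad L=\log\kappa^2 .
\]
Then $\kappa^2\sim2\log K$ and $f'\alpha_*\sim L^2/(2\kappa^2)$.

\section{Theoretical analysis}

\subsection{Stable learning rules}

A learning rule computes $J$, and possibly also $\theta$, from the patterns, their labels and an independent random seed. Split the patterns into $T$ consecutive blocks whose sizes differ by at most one. Let $J^{(d)}$ be the output when the spikes of block $d$ are redrawn, the labels and the seed being kept. The rule is \emph{$\delta$-stable} if, for some $T$ independent of $N$ and all large $N$,
\begin{equation}
\frac1T\sum_{d=1}^T\E\,\mathrm{dist}(J,J^{(d)})\le\delta N,\label{eq:stable}
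\end{equation}
where $\mathrm{dist}$ is the Hamming distance. We call the rule \emph{stable} if it is $(\log K)^{-10}$-stable. There is no restriction on its running time, nor on how $T$ depends on $K$.

Two familiar classes are $\delta$-stable for every $\delta>0$. In both, a vector $P\in\R^N$ is rounded to $J_i=\mathrm{sign}(P_i-U_i)$, with $U_i$ independent and uniform on $[-1,1]$.
\begin{itemize}
\item $P$ is a sum of terms each depending on at most $D$ patterns, and $\E\|P\|^2\le CN$, with $C,D$ independent of $N$. The Efron--Stein decomposition gives $\sum_d\E\|P-P^{(d)}\|^2\le2DCN$.
\item $P$ results from a bounded number of multiplications by the $MK\times N$ matrix $\hat\xi/\sqrt N$ and its transpose, alternating with fixed bounded Lipschitz maps that act on each pattern or each synapse separately. This matrix has bounded operator norm w.h.p., so induction gives $\|P-P^{(d)}\|^2=O(N/T)$ w.h.p.
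\end{itemize}

\subsection{The limit of stable learning}

\begin{theorem}\label{thm:upper}
Fix $f'\in(0,1)$ and $\eps>0$, and let $K\ge K_0(f',\eps)$. For every $f\in(0,1)$, every $\alpha>0$ and every $\delta$-stable rule, even one that chooses its own threshold,
\[
\limsup_{N\to\infty}\Prob\Big(\mathcal D>\frac{\alpha_*}{\alpha}+\eps\Big)\le\delta(\log K)^9 .
\]
\end{theorem}

The right side is $1/\log K$ for stable rules, and can be replaced by zero for the two classes above. The obstruction is not a lack of good weights. The following weak form of the prediction of \cite{BBZ} follows from a routine second moment argument.

\begin{proposition}\label{prop:exist}
Let $f'=1/2$, $0<\alpha<1$, $\eps>0$ and $K\ge K_0(\alpha,\eps)$. For every $f\in(0,1)$ and a suitable $\theta=O(\sqrt N)$, w.h.p.\ some $J\in\{-1,1\}^N$ has $\mathcal D\ge1-\eps$.
\end{proposition}

So, for balanced labels, a fixed load below one and large $K$, almost perfect weights exist while stable rules do almost no better than guessing.

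Both statements are proved in section~\ref{app:upper}. The following heuristic picture explains the constant. Reveal the patterns gradually, and let $v$ be the variance per synapse of the weights which remains undecided. A bin that now has the highest field owes its position to the present weights, and it loses about $\kappa v/2$ when the remaining variance is resolved. Making up for this costs a squared displacement $\kappa^2v^2/4$. Binary weights can supply a total squared displacement of about $\frac14Nv^2\ell$ per unit of $\ell=\log(1/v)$. Each unit of $\ell$ therefore pays for $N\ell/\kappa^2$ targets. Scales $v\ll\kappa^{-2}$ are too fine to change the response, and integrating up to $\ell=L$ gives $NL^2/(2\kappa^2)$.

\section{Solving single instances: a multiscale Hebbian rule}\label{sec:rule}

\begin{theorem}\label{thm:lower}
Fix $f'\in(0,1)$ and $\eps>0$, and let $K\ge K_0(f',\eps)$. Let $f\in(0,1)$, $0<\alpha\le1$, and let $\theta=o(N)$ be prescribed. There is a stable rule, using $O(KN^2)$ arithmetic operations and random draws, whose output w.h.p.\ is silent on every null pattern and fires on at least $\min\{M_+,(1-\eps)f'\alpha_*N\}$ of the $M_+$ targets.
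\end{theorem}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the largest load which a stable rule learns perfectly with probability at least $1/2$ is $(1+o_K(1))\alpha_*$. For $\alpha\le1$ they also identify the best discrimination of stable rules as
\[
\min\{1,\alpha_*/\alpha\}+o_K(1).
\]
We describe the rule here and analyse it in section~\ref{app:lower}.

\subsection{Recruiting patterns scale by scale}

Put $r=e^{-\eps}$, $\nu=\kappa^{-22}$ and $n=\lfloor\nu N\rfloor$. Set aside $3n$ synapses and call the other $N_0=N-3n$ the main synapses. A \emph{row} is one bin of one pattern. Its \emph{field} is $N_0^{-1/2}\sum_iJ_i\hat\xi_i$, summed over the synapses assigned so far.

The steps are indexed by the integers $s$ with $\eps L\le\eps s\le(1-\eps)L$. Let $\Psi_j=\sum_{s\ge j}r^s$, the sum running over steps, and let $\Psi$ be the sum over all steps. Each step has its own \emph{pool} of $\lfloor\varrho N_0\rfloor$ main synapses, where $1/\varrho$ is four times the number of steps. The pools start at $+1$. The other main synapses are fixed so that the main weights initially sum to $2\Psi N_0+O(1)$. Define $p_s$, $a_s$, $\gamma_j$ and $\lambda_l$ by
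\[
p_s=\frac{r^s}{\varrho}=H(a_s),\qquad
\gamma_j=(1-4\eps)\frac{1-r}{1+r}\,\frac{a_j^2}{\kappa^2},\qquad
\lambda_l=\sqrt{(1-\eps)(1-r^2)}\;r^l .
\]
To each step $j$ with $\eps j\le(1-2\eps)L$ assign a \emph{group} of $M_j=\lfloor\gamma_jN_0\rfloor$ targets, taken in order. Surplus targets are ignored, and missing ones are replaced by artificial random patterns.

The updates use a slightly perturbed copy $\xi'$ of the spikes. For each row and each pool, draw an independent copy of the binomial spike count. Then add or delete spikes at uniformly random positions in the pool until this count is reached.

Step $s$ consists of two operations.
\begin{description}
\item[Recruit.] If there is a group $s$, each of its patterns $\mu$ selects, once and for all, a bin $t(\mu)$ of largest current field.
\item[Depress.] Each synapse $i$ of pool $s$ is switched to $-1$ if $Z_i>a_s$, where
\[
Z_i=-\sum_{j\le s}\frac{\lambda_{s-j}}{\sqrt{M_j}}\sum_{\mu\in\text{group }j}\hat\xi'^{\,\mu}_{t(\mu)i}+\text{noise}.
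\]
The noise is an independent centred Gaussian that brings the variance of $Z_i$ to $1$. Since $\sum_l\lambda_l^2=1-\eps$, its own variance is at least $\eps$.
\end{description}
A synapse is thus depressed when it is exceptionally inactive in the recently selected bins. Later steps change geometrically fewer synapses, so they do not undo earlier ones.

\subsection{Setting the threshold and repairing errors}

Let $\vartheta_*=\kappa+\kappa^{\eps-1}$. Assign $n$ of the reserved synapses, without looking at their spikes, so that the weights assigned so far satisfy
\begin{equation}
f\sum_iJ_i=\theta-\vartheta_*\sqrt{N_0f(1-f)}+O(1)\label{eq:tune}
\end{equation}
whenever this is possible. The last $2n$ synapses form $n$ pairs with weights $(x,-x)$, which leave the sum unchanged.

The \emph{constrained rows} are the selected rows and all rows of null patterns. The \emph{margin} of a selected row is its field minus $\vartheta_*$, and that of a null row is $\vartheta_*$ minus its field. The few bad margins are repaired by staged majority votes, in the manner of Kim and Roche \cite{KR}. Put
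\[
\iota=e^{-\kappa^\eps/2},\qquad\tau_j=\kappa^{-1}2^{-j/4},\qquad R_j=\lceil\sqrt\iota\,16^{-j}N\rceil,\qquad j_*=\lfloor\tfrac18\log_2N\rfloor .
\]
Stage $j=1,\dots,j_*$ uses $n_j=\lfloor2^{-j}n\rfloor$ fresh pairs, except that the last stage takes all that remain. The rows with margin below $\tau_{j-1}$ are listed, and the list is truncated or padded with artificial random rows to length $R_j$. Each pair takes the sign $x$ that maximizes the sum of the listed margins.

\section{Conclusions}

We have found the load that stable rules can learn on the $\pm1$ tempotron, including its leading constant, when $N\to\infty$ and then $K\to\infty$. It is a vanishing fraction of the predicted storage capacity. It is set by the number of targets alone, and a Hebbian rule reaches it by giving each scale of synaptic change its own group of patterns.

The result is asymptotic in $K$, and does not conflict with the simulations of \cite{BBZ} at $K=10$. We have not shown that the protocols of \cite{BBZ}, run to convergence, are stable. Theorem~\ref{thm:upper} says that they cannot be both stable and successful at a fixed load when $K$ is large. Unstable algorithms, $\{0,1\}$ weights, continuous time, and the regime in which $K$ grows with $N$ lie outside our theorems.

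\section{Appendix: proof of the upper bound}\label{app:upper}

In both appendices $\eps$ is small and $K$ is large in terms of $\eps$ and $f'$. It suffices to prove the theorems with $O(\eps)$ in place of $\eps$, the implied constant depending only on $f'$. We often use
\begin{equation}
H(x+y)\le e^{-xy}H(x)\qquad(x,y\ge0).\label{eq:tail}
\end{equation}
Let $\Gamma(y)=(1-H(y))^K$. As $K\to\infty$, $\Gamma(\kappa+x/\kappa)\to\exp(-e^{-x})$ uniformly in $x$.

\subsection{A tree of outputs}

We may assume $\alpha\ge\alpha_*$. Call an input \emph{successful} if $\mathcal D>\alpha_*/\alpha+C_0\eps$, where $C_0=C_0(f')$ is large. Suppose that, along a sequence of $N$, the probability of success exceeds $\delta(\log K)^9$ by a positive constant. We derive a contradiction.

Call block $d$ \emph{sensitive} if the expectation of $\mathrm{dist}(J,J^{(d)})$, given the input and the seed, exceeds $N(\log K)^{-8}$. By (\ref{eq:stable}) and Markov's inequality, more than $T/\log K$ blocks are sensitive with probability at most $\delta(\log K)^9$. So with probability bounded below the input is successful and has at most $T/\log K$ sensitive blocks.

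By the pigeonhole principle we may also fix the set of sensitive blocks, and an interval $[y_-,y_+]\subset[-\infty,\infty]$ containing $\vartheta$ with $\Gamma(y_+)-\Gamma(y_-)\le\eps$. By Fubini's theorem we may then fix the seed, the labels (with $M_+=(f'+o(1))M$) and the spikes of the sensitive blocks. These blocks contain at most $M/\log K+T$ patterns. Renumber the other blocks as $1,\dots,T$. Their contents lie, with probability at least some $c_0>0$, in a set $\mathcal A$ on which all the preceding properties hold. If two points of $\mathcal A$ differ in one block only, comparison with a common redrawing of that block shows that their outputs satisfy
\begin{equation}
\|J-J'\|^2\le8N(\log K)^{-8}.\label{eq:edge}
\end{equation}

Let $k$ be large and $k_1$ much larger, both independent of $N$. Draw $k_1$ independent copies of each block. Jensen's inequality, applied once for each block, shows that all $k_1^T$ combinations lie in $\mathcal A$ with probability at least $c_0^{k_1^T}$. (A related positive correlation argument appears in \cite{HS3}, and Ramsey theory is used for overlap gaps in \cite{GKPX}.)

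The product Ramsey theorem \cite{GRS} states that, given $T$, $k$ and a number of colours, for large $k_1$ every colouring of $\binom{[k_1]}2^T$ is constant on some $\binom{A_1}2\times\dots\times\binom{A_T}2$ with all $|A_d|=k+1$. Colour a product of pairs by the overlaps $J\cdot J'/N$ between its $2^T$ corners, rounded down to multiples of $1/k$. Discard the largest element of each $A_d$ and identify what remains with $[k]^T$. Any two points $a,a'\in[k]^T$ are corners of such a product, the discarded element completing the pair when $a_d=a'_d$. Their overlap is therefore within $1/k$ of a function of the signs of the differences $a_d-a'_d$.

View $[k]^T$ as the leaves of a tree. At a node of depth $d$, let $m_d$ be the average output over the leaves below it. Along a uniformly random branch, $m_d$ is a martingale in $[-1,1]^N$ ending at $J$. Let $q_d$ be $\E\|m_d\|^2/N$ rounded down to a multiple of $1/k$, so that $q_0\le\dots\le q_T=1$.

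Consider a node of depth $d-1$, with vector $m$ and children $m+\Delta^1,\dots,m+\Delta^k$. Then $\sum_a\Delta^a=0$ and $\Delta^a\in([-2,2]\cap k^{-T}\mathbb Z)^N$. Up to an error $1/k$ in each entry, the overlap matrix of the children has one value on the diagonal and one value off it, both depending only on $d$. Centring this matrix and averaging (\ref{eq:edge}) gives, with $q=q_{d-1}$ and $q'=q_d$,
\begin{equation}
\begin{gathered}
\Big|\frac{\|m\|^2}N-q\Big|\le\frac9k,\qquad\Big|\frac{\|\Delta^a\|^2}N-(q'-q)\Big|\le\frac9k,\qquad\|\Delta^a\|^2\le\frac{8N}{(\log K)^8},\\
\Big\|\sum_az_a\Delta^a\Big\|^2\le3N|z|^2\qquad(z\in\R^k).
\end{gathered}\label{eq:star}
\end{equation}

\subsection{One level of the tree}

At such a node, the patterns of blocks $1,\dots,d-1$ are \emph{old}: all children share them. Those of block $d$ are \emph{new}: child $a$ has its own copy, with field map $h^{\mu,a}$. Put
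\[
\begin{array}{lll}
X_\mu^a=h^\mu(\Delta^a),&\quad\mathcal N_\mu=\mathcal N(0,(q'-q)I_K)&\quad(\mu\text{ old}),\\
X_\mu^a=h^{\mu,a}(m+\Delta^a),&\quad\mathcal N_\mu=\mathcal N(0,q'I_K)&\quad(\mu\text{ new}).
\end{array}
\]
For $y\in\R^K$ let $c(y)=\sum_t\min\{y_t^2,4|y_t|\}$. Given $\omega\ge0$, let $\mathcal T_\mu$ be the minimum of $\E\,c(\omega(X-Y))$ over couplings of $X=X_\mu^a$, with $a$ uniform, and $Y\sim\mathcal N_\mu$. Given a continuous $g:[-1,1]\to(0,\infty)$, define the \emph{budget}
\begin{equation}
\mathcal B(m,\Delta)=(1+\eps)\,\bar g\sum_{i:\,|\Delta_i|\le\kappa^{-3}}\frac{\Delta_i^2}{g(m_i)}+\kappa^{-4}\|\Delta\|^2,\qquad\bar g=\frac1N\sum_ig(m_i).\label{eq:budget}
\end{equation}

\begin{lemma}\label{lem:level}
Fix $K,f,\alpha,T,g$ and $\omega_0,\eta>0$. If $k$ is large enough, then for each $0\le q\le q'\le1$ and $0\le\omega\le\omega_0$ the following holds w.h.p. For all $m\in[-1,1]^N$ and $\Delta^a\in([-2,2]\cap k^{-T}\mathbb Z)^N$ satisfying (\ref{eq:star}),
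\[
\sum_\mu\mathcal T_\mu\le\frac{\omega^2}k\sum_a\mathcal B(m,\Delta^a)+\eta N .
\]
\end{lemma}

A transport bound for a single Gaussian projection was obtained in \cite{MZ}. The proof below uses Gordon's comparison inequality \cite{Gordon} in the following form. If $G$ is a standard Gaussian matrix, $U,V$ are independent standard Gaussian vectors and $\mathcal K$ is closed, then
\begin{equation}
\Prob\big(\exists(w,y)\in\mathcal K:\ Gw=y\big)\le2\,\Prob\big(\exists(w,y)\in\mathcal K:\ \big\|y-\|w\|U\big\|\le V\cdot w\big).\label{eq:gordon}
\end{equation}

\begin{proof}
Let $\eta'>0$ be small. Constants $C$ do not depend on $N$, $k$ or $\eta'$. Constants $C'$ may depend on $\eta'$.

\emph{Reduction to finitely many tests.} The function $c(\omega\,\cdot)$ is Lipschitz with constant $A=8\omega_0\sqrt K$. By Kantorovich duality,
\[
\mathcal T_\mu=\sup_\psi\Big\{\frac1k\sum_a\psi(X_\mu^a)-\mathcal N_\mu(\psi^*)\Big\},\qquad\psi^*(y)=\sup_x\{\psi(x)-c(\omega(x-y))\},
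\]
over $A$-Lipschitz $\psi$ with $\psi(0)=0$. There is a finite family of $A$-Lipschitz functions with bounded second and third derivatives which contains, for each such $\psi$, a function between $\psi-\eta'(1+|x|^2)$ and $\psi$. To construct it, round $\psi$ down on a fine grid in a large ball, take the smallest $A$-Lipschitz extension, mollify, and subtract a small constant. Lowering $\psi$ lowers $\psi^*$. We discard members for which $\psi^*$ is infinite; for the others $\psi^*$ is $A$-Lipschitz.

W.h.p.\ the standardized pattern matrix of each child has operator norm at most $C\sqrt N$, so that $k^{-1}\sum_{a,\mu}|X_\mu^a|^2\le CN$. We may therefore restrict each $\psi_\mu$ to the finite family, and round $m$ to a grid of mesh $\eta'$, at a cost below $\eta N/2$ if $\eta'$ is small. For large $k$ the rounded vector has $|\,\|m\|^2/N-q|\le3\eta'$. There remain at most $e^{C'N}$ choices of $(\psi,m)$. For each of them set
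\[
W_{\psi,m}=\max_{(\Delta^a)}\frac1k\sum_a\Big\{\sum_\mu\psi_\mu(X_\mu^a)-\omega^2\mathcal B(m,\Delta^a)\Big\}-\sum_\mu\mathcal N_\mu(\psi_\mu^*),
\]
the maximum being over the increments allowed in the lemma. We must show that $\max_{\psi,m}W_{\psi,m}\le\eta N/2$ w.h.p.

\emph{One test, Gaussian entries.} Replace the entries of $\hat\xi$ by standard Gaussians and fix $(\psi,m)$. Let $b_\mu^a=h^{\mu,a}(m)$ for new patterns and $b_\mu^a=0$ for old ones. In the terms $h^{\mu,a}(\Delta^a)$ of the new patterns, replace the component of each row along $m$ by an independent copy. By (\ref{eq:star}), the projections of the $\Delta^a$ on $m$ have squared norms summing to at most $3N$. The replacement therefore changes $W_{\psi,m}$ by at most $CN/\sqrt k$ w.h.p. For each child we now have $X=b+G\Delta/\sqrt N$, with $G$ standard Gaussian and independent of $b$.

Apply (\ref{eq:gordon}) conditionally on $b$, with $w=\Delta/\sqrt N$. Any pair on its right side satisfies
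\begin{equation}
\sum_\mu\psi_\mu(b_\mu+y_\mu)\le\sum_\mu\psi_\mu^*(b_\mu+\|w\|U_\mu)+\omega^2\frac{(V\cdot\Delta)^2}N,\label{eq:aux}
\end{equation}
because $c(y)\le|y|^2$. By (\ref{eq:star}), the Lipschitz bound and Chebyshev's inequality, w.h.p.\ the first term on the right is at most $\sum_\mu\mathcal N_\mu(\psi^*_\mu)+C(\sqrt{\eta'}+k^{-1/2})N$ for all $\Delta$.

For the second term let $S=\{i:|\Delta_i|>\kappa^{-3}\}$, so that $|S|=O(\kappa^{-10}N)$ by (\ref{eq:star}). W.h.p.\ $\sum_iV_i^4\le4N$ and $\sum_iV_i^2g(m_i)\le(1+\eps/4)N\bar g$. The Cauchy--Schwarz inequality then gives, for all $\Delta$,
\[
\frac1N\Big(\sum_{i\in S}V_i\Delta_i\Big)^2=O(\kappa^{-5})\|\Delta\|^2,\qquad
\frac1N\Big(\sum_{i\notin S}V_i\Delta_i\Big)^2\le(1+\eps/4)\,\bar g\sum_{i\notin S}\frac{\Delta_i^2}{g(m_i)},
\]
with an absolute implied constant. Since $(x+y)^2\le(1+2/\eps)x^2+(1+\eps/2)y^2$, we get $(V\cdot\Delta)^2/N\le\mathcal B(m,\Delta)$. Take for $\mathcal K$ the pairs for which the left side of (\ref{eq:aux}) exceeds the resulting bound by at least $1$. A union bound over the $k$ children shows that
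\[
W_{\psi,m}\le C(\sqrt{\eta'}+k^{-1/2})N
\]
with probability tending to one, uniformly in $(\psi,m)$.

\emph{All tests, Gaussian entries.} For fixed increments, the gradient of the expression in $W_{\psi,m}$ with respect to the old entries is $(k\sqrt N)^{-1}\sum_au^a(\Delta^a)^{\mathsf T}$, with $\|u^a\|^2\le CN$. By (\ref{eq:star}) its squared norm is at most $CN/k$. Each of the $k$ new copies contributes at most $CN/k^2$. Hence $W_{\psi,m}$ is $C\sqrt{N/k}$-Lipschitz. Gaussian concentration about the median gives
\[
\E\max_{\psi,m}W_{\psi,m}\le C\sqrt{\eta'}N+C'N/\sqrt k\le\eta N/4,
\]
if first $\eta'$ is small and then $k$ is large.

\emph{Bernoulli entries.} Now $k$ is fixed. The quantity $\max W_{\psi,m}$ is a maximum of $e^{O(N)}$ functions whose $j$-th derivative in any one entry is $O(N^{-j/2})$, for $j\le3$. As in \cite{Chatterjee}, replace the maximum by $\beta^{-1}\log\sum e^{\beta(\cdot)}$ with $\beta=N^{1/6}$, and exchange the $O(N^2)$ entries one at a time. The first two moments match, so the expectation changes by $O(N/\beta+\beta^2\sqrt N)=o(N)$. The Efron--Stein inequality bounds the variance by $O(N)$, which completes the proof.
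\end{proof}

\subsection{The price of changing a response}

Let $u_*$ be a large integer depending only on $\eps$, and take $K$ large in terms of $u_*$. Set
\begin{equation}
v_d=1-q_d,\qquad u_d=\kappa^2v_d,\qquad
\rho_d=\begin{cases}u_d/2&u_d\ge u_*,\\u_*^{-2}&u_d<u_*,\end{cases}\qquad\omega_d=\frac\kappa{\rho_d}.\label{eq:weights}
\end{equation}

\begin{lemma}\label{lem:price}
Let $(Y_d,e_d)_{d_0\le d\le T}$ be an adapted process in $\R^K\times\R^K$ with $Y_{d_0}\sim\mathcal N(0,q_{d_0}I_K)$. Suppose that for $d>d_0$, given the past, $Y_d\sim\mathcal N(0,(q_d-q_{d-1})I_K)$ and $e_d$ has mean zero. Put $h=\sum_d(Y_d+e_d)$ and $\mathcal C=\sum_d\E\,c(\omega_de_d)$. Then for all $y$,
\[
-O(\eps)(1+\mathcal C)\le\Prob(\max_th_t>y)-(1-\Gamma(y))\le\mathcal C+O(\eps)(1+\mathcal C).
\]
\end{lemma}

\begin{proof}
Let $B_d=\sum_{j\le d}Y_j$, $E_d=\sum_{j\le d}\omega_je_j$ and $E_t^*=\max_d|E_{d,t}|$. Let $\chi(x)=x^2$ for $|x|\le1$ and $\chi(x)=2|x|-1$ otherwise. This convex function satisfies
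\[
\chi(x+y)\le\chi(x)+\chi'(x)y+\min\{y^2,4|y|\}.
\]
As $\chi'(0)=0$, we obtain $\sum_t\E\chi(E_{T,t})\le\mathcal C$. Doob's inequality gives
\begin{equation}
\sum_t\Prob(E_t^*\ge x)\le\mathcal C/\chi(x)\qquad(x>0).\label{eq:doob}
\end{equation}

Say that bin $t$ is \emph{touched} at the first level $\sigma=\sigma_t$, if any, with $u_\sigma\ge u_*$ and $|E_{\sigma,t}|>u_\sigma^{-2}$. With $\rho_{T+1}=0$, summation by parts gives $\kappa(h_t-B_{T,t})=\sum_dE_{d,t}(\rho_d-\rho_{d+1})$, and $\rho_d$ is nonincreasing. The levels with $u_d\ge u_*$ before any touch contribute at most $\sum_{u_d\ge u_*}u_d^{-2}(\rho_d-\rho_{d+1})\le1/u_*$. Therefore
\begin{equation}
\kappa|h_t-B_{T,t}|\le\frac1{u_*}+\begin{cases}E_t^*u_\sigma/2&t\text{ touched},\\E_t^*u_*^{-2}&t\text{ untouched}.\end{cases}\label{eq:abel}
\end{equation}
Consider three events:
\begin{enumerate}
\item[(a)] $\kappa(B_{d,t}-\kappa)\le-(\frac12-\eps)u_d$ for all $t$ and all $d$ with $u_d\ge u_*$;
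\item[(b)] $\kappa(B_{T,t}-B_{\sigma,t})\le\eps u_\sigma$ for all touched $t$;
\item[(c)] $\kappa(\max_tB_{T,t}-\kappa)>-\eps u_*$.
\end{enumerate}
Group the levels according to the integer $l\ge u_*$ with $l\le u_d<l+1$. In such a group $B_{d,t}$ has standard deviation at most $1-l/(2\kappa^2)$. A violation of (a) requires it to exceed $\kappa(1-l/(2\kappa^2))+\eps l/(2\kappa)$. By L\'evy's inequality and (\ref{eq:tail}), (a) fails with probability at most $\sum_{l\ge u_*}2e^{-\eps l/2}\le\eps$.

By (\ref{eq:doob}), the expected number of bins touched in group $l$ is at most $\mathcal C(l+1)^4$. Given the past at $\sigma$, the variable in (b) is $\mathcal N(0,u_\sigma)$. So (b) fails with probability at most $\mathcal C\sum_{l\ge u_*}(l+1)^4e^{-\eps^2l/2}\le\eps\mathcal C$. Since $B_T\sim\mathcal N(0,I_K)$, the limit law of $\Gamma$ shows that (c) fails with probability at most $\eps$.

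Assume (a), (b) and (c). Every touched bin has $\kappa(B_{T,t}-\kappa)\le-(\frac12-2\eps)u_\sigma$, so the maximum of $B_T$ is attained at an untouched bin. If all $E_t^*\le u_*$, then (\ref{eq:abel}) gives
\[
\max h\ge\max B_T-2/(\kappa u_*).
\]
If all $E_t^*\le1-6\eps$, then every touched bin has $\kappa(h_t-\kappa)\le-\eps u_*+1/u_*$, and hence
\[
\max h\le\max B_T+2/(\kappa u_*).
\]
By (\ref{eq:doob}), these two conditions fail with probabilities at most $\mathcal C/u_*$ and $\mathcal C/(1-6\eps)^2$. Finally, a shift of $2/(\kappa u_*)$ changes $\Gamma$ by at most $2/u_*+o_K(1)\le\eps$.
\end{proof}

\subsection{The total budget of binary synapses}

\begin{lemma}\label{lem:total}
One can choose $g$ at level $d$ as a function of $q_d$, from a finite list independent of $k$, so that for large $k$, along a uniformly random branch,
\[
\sum_d\omega_d^2\,\E\,\mathcal B(m_{d-1},m_d-m_{d-1})\le(1+O(\eps))\frac{NL^2}{2\kappa^2}.
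\]
\end{lemma}

\begin{proof}
We have $\omega_d\le\kappa u_*^2$ and $\sum_d\E\|m_d-m_{d-1}\|^2\le N$. The second term of (\ref{eq:budget}) therefore contributes at most $u_*^4N/\kappa^2$, which is negligible. Call the first term $\mathcal B_0$.

Let $b=\sqrt L$. For a parameter $z\in[\kappa^{-5/2},1]$ and $x\in[-1,1]$ define
\begin{gather*}
p=1+z-x^2,\qquad y=b+\log(p/z),\qquad\Lambda=2b+\log(1/z),\\
\mathcal S(x)=2p\big(1-\sqrt{y/\Lambda}\big),\qquad g(x)=\frac{1+\eps}4\,p\sqrt{y\Lambda}=(1+\eps)\frac\Lambda4\Big(p-\frac{\mathcal S}2\Big).
\end{gather*}
Since $b\le y\le\Lambda-4$, we have $4p/\Lambda\le\mathcal S\le2p$. Differentiation gives
\[
-\mathcal S''=\frac{4x^2}{p\sqrt{y\Lambda}}\Big(1-\frac1{2y}\Big)+4\Big(1-\frac{\sqrt y+1/(2\sqrt y)}{\sqrt\Lambda}\Big)\ge\frac4{p\sqrt{y\Lambda}}\Big(1-\frac1{2b}\Big),
\]
where we used $\sqrt\Lambda\ge\sqrt y+3/(2\sqrt y)$ and $1-x^2\le p$. Moving $x$ by $\kappa^{-3}$ changes $g$ by a factor $1+o_K(1)$. So $\mathcal S$ is concave and, for $x,x+\Delta\in[-1,1]$,
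\[
\mathcal S(x)+\mathcal S'(x)\Delta-\mathcal S(x+\Delta)\ge\frac{\Delta^2}{2g(x)}\,\mathbf 1\{|\Delta|\le\kappa^{-3}\}.
\]
Put $F_d=N^{-1}\sum_i\mathcal S(m_{d,i})$ and $\bar p=1+z-\|m_{d-1}\|^2/N$. Write $\E'$ for the average over the children of a node of depth $d-1$. The linear terms cancel in this average, and so
\begin{align}
\E'\mathcal B_0&\le(1+\eps)^2\,\frac{N\Lambda}2\Big(\bar p-\frac{F_{d-1}}2\Big)(F_{d-1}-\E'F_d)\label{eq:lin}\\
&\le(1+\eps)^2\,\frac{N\Lambda}4\,\bar p^{\,2}\;\E'\log\frac{F_{d-1}}{F_d}.\label{eq:log}
\end{align}
The second line uses $\bar p-F/2\le\bar p^{\,2}/(2F)$ and $1-x\le-\log x$.

For each $\ell\in\{b,2b,\dots\}$ with $\ell\le L+b$, consider the levels with $u_d\ge u_*$ and $e^{-\ell}<v_d\le e^{-\ell+b}$. They are consecutive. On them use $z=e^{-\ell-b}$, so that $\Lambda=\ell+3b$. Here $\omega_d=2/(\kappa v_d)$, and (\ref{eq:star}) gives $\bar p=(1+o_K(1))v_d$ for large $k$. Moreover $F\le3e^{-\ell+b}$ before the first of these levels, and $F\ge e^{-\ell}/\Lambda$ at the last. The logarithms in (\ref{eq:log}) telescope, and these levels contribute at most
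\[
(1+O(\eps))\frac N{\kappa^2}(\ell+3b)\big(b+\log(3\Lambda)\big).
\]
As $\log\Lambda=o_K(1)\,b$, the sum over $\ell$ is at most $(1+O(\eps))NL^2/(2\kappa^2)$.

On the levels with $u_d<u_*$ use $z=u_*/\kappa^2$. There $\bar p\le3z$ and $F_{d-1}\le6z$. Telescoping (\ref{eq:lin}) bounds their contribution by $O(u_*^6NL/\kappa^2)$, which is negligible.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Take $\eta=1/(T\kappa^2)$ and $\omega_0=\kappa u_*^2$. Choose $k$ large enough for Lemmas~\ref{lem:level} and~\ref{lem:total}, and then $k_1$. The number of possible nodes, sets of children and pairs $(q_{d-1},q_d)$ is bounded independently of $N$. So w.h.p.\ Lemma~\ref{lem:level} holds for all of them, with $\omega=\omega_d$ and the function $g$ of Lemma~\ref{lem:total}. Fix a realization for which this is true and all combinations of blocks lie in $\mathcal A$.

Follow a uniformly random branch. For a pattern $\mu$ of block $d_0$, the vectors $X_\mu^a$ met at levels $d_0,\dots,T$ add up to $h^\mu(J)$. At each level draw $Y_d$ from the optimal coupling, given $X_\mu^a$, and put $e_d=X_\mu^a-Y_d$. Given the past, $Y_d$ has law $\mathcal N_\mu$. For $d>d_0$ the conditional mean of $e_d$ vanishes, because $\sum_a\Delta^a=0$. Thus Lemma~\ref{lem:price} applies, with costs $\mathcal C_\mu$ satisfying
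\[
\sum_\mu\mathcal C_\mu\le(1+O(\eps))\frac{NL^2}{2\kappa^2}+T\eta N\le(1+O(\eps))f'\alpha_*N .
\]
Use its upper bound at $y_-$ for targets and its lower bound at $y_+$ for null patterns. The patterns of the sensitive blocks affect $\mathcal D$ by $O(1/\log K)$. Since $\alpha\ge\alpha_*$, the average of $\mathcal D$ over the leaves is at most $\alpha_*/\alpha+O(\eps)$. For large $C_0$ this contradicts the success of every leaf. \qed

\subsection{Proof of Proposition \ref{prop:exist}}

Let $\Gamma(y)=1/2$ and $\theta=y\sqrt{Nf(1-f)}$. Let $\mathcal V$ count the perfect solutions with $\sum_iJ_i\in\{0,1\}$. Then $\E\mathcal V=2^{N-M-o(N)}$. Choose $\eta=\eta(\alpha)>0$ so that, for large $N$, at most $\E\mathcal V$ vectors have overlap above $1-\eta$ with a given one. Such pairs contribute at most $(\E\mathcal V)^2$ to $\E\mathcal V^2$.

For any other pair, apply the central limit theorem to $J+J'$. Uniformly over such pairs, both vectors cross the threshold in a given bin with limiting probability at most $H(y\sqrt{2/(2-\eta)})=o_K(1)/K$. The bins are independent, so the two responses agree with probability at most $1/2+o_K(1)$. Hence
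\[
\Prob(\mathcal V>0)\ge(\E\mathcal V)^2/\E\mathcal V^2\ge e^{-o_K(1)N}.
\]
The minimum number of errors changes by at most one when a labelled pattern is changed. McDiarmid's inequality now shows that it is $o_K(1)N$ w.h.p. \qed

\section{Appendix: analysis of the learning rule}\label{app:lower}

We prove Theorem~\ref{thm:lower}, working conditionally on the labels. Each entry, real or artificial, is used a bounded number of times, which gives the running time. Uniformly over the steps, $a_s^2=(1+o_K(1))2\eps s$. Therefore
\[
\sum_j\gamma_j=(1-O(\eps))\frac{L^2}{2\kappa^2},
\]
and the groups contain enough targets. It remains to prove that all constrained rows end on the correct side of the threshold, and that the rule is stable.

\subsection{The fields after recruitment}

In a given row and pool, $\xi'$ has independent Bernoulli entries and is independent of the spike count of $\xi$. Until the depression at step $s$, the rule uses pool $s$ only through these counts. Conditionally on the past, the columns of $\xi'$ in the selected rows of this pool are therefore i.i.d., with independent Bernoulli entries.

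Let $I_i=\mathbf 1\{Z_i>a_s\}$, so that $\E I_i\to p_s$. For a selected row of group $j\le s$, step $s$ changes the field by $-2N_0^{-1/2}$ times
\begin{equation}
\sum_iI_i\hat\xi_i=p_s\sum_i\hat\xi_i+\sum_i(I_i-p_s)\hat\xi'_i+\sum_i(I_i-p_s)(\hat\xi_i-\hat\xi'_i),\label{eq:three}
\end{equation}
with sums over the pool.

Given $\xi'$, the $I_i$ and the counts, $\xi-\xi'$ is supported on a uniformly random subset of the zeros, or of the ones, of this row of $\xi'$. In probability, the size of this subset is $O(\sqrt N)$, and the average of $I_i-p_s$ over the zeros, or over the ones, tends to zero. So the third sum is $o(\sqrt N)$ in probability.

The second sum has i.i.d.\ bounded terms. Write $Z_i=Z_i'-\lambda_{s-j}\hat\xi_i'/\sqrt{M_j}$, with $Z_i'$ independent of $\hat\xi_i'$. Thanks to the noise, the density of $Z_i'$ has a bounded derivative and converges to $\phi$. Hence $\E I_i\hat\xi_i'=-(\phi(a_s)+o(1))\lambda_{s-j}/\sqrt{M_j}$. Conditionally on the past, the contribution of the second sum to the field converges to
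\begin{equation}
\mathcal N\Big(\frac{2\varrho\,\phi(a_s)\lambda_{s-j}}{\sqrt{\gamma_j}},\ 4\varrho p_s(1-p_s)\Big).\label{eq:gain}
\end{equation}

For the first sum, note that a pattern of group $j$ is independent of the weights at the time of its recruitment. In each of its bins, the current field $h$ and the pool sums $P_s=N_0^{-1/2}\sum_{i\in\text{pool }s}\hat\xi_i$, $s\ge j$, are asymptotically jointly Gaussian. In the limit $h$ has variance $1$, the $P_s$ are independent with variance $\varrho$, and $\mathrm{Cov}(h,P_s)=\varrho$. Thus $2\sum_sp_sP_s$ equals $2\Psi_jh$ plus a Gaussian of variance at most $4\varrho\sum_sp_s^2$. This Gaussian is independent of the fields of all bins, and hence of the selection.

The switches change the sum of the main weights by $-2\Psi N_0+o(N)$ in probability, so (\ref{eq:tune}) is achieved w.h.p. The synapses used for it add to every field an independent, asymptotically Gaussian term of variance $n/N_0\le2\nu$. Before the repair, the field of a selected row of group $j$ therefore converges in law to
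\begin{equation}
(1-2\Psi_j)h_{\max}+D_j+\zeta .\label{eq:final}
\end{equation}
Here $h_{\max}$ is the maximum of $K$ standard Gaussians, $\zeta$ is a centred Gaussian of variance at most $4\Psi_j+2\nu\le5\Psi_j$, and $D_j$ is the sum over $s\ge j$ of the means in (\ref{eq:gain}). We have $\phi(a_s)\ge a_sp_s\ge a_jp_s$, and at least $L-1$ steps follow step $j$. Hence
\begin{equation}
D_j\ge\frac{2a_j}{\sqrt{\gamma_j}}\sum_{s\ge j}r^s\lambda_{s-j}
=(1-o_K(1))\frac{2\kappa r^j}{1-r}\sqrt{\frac{1-\eps}{1-4\eps}}\ge2(1+\eps)\kappa\Psi_j .\label{eq:win}
\end{equation}

\begin{lemma}\label{lem:margins}
Let $Q(z)$ be the number of constrained rows whose margin before the repair is below $1/\kappa-z$. For each fixed $z\ge0$, w.h.p.\ $Q(z)\le\iota e^{-z}N$. Moreover $\E Q(z)\le Ce^{-z}N$ for all $z\ge0$, with $C$ independent of $N$ and $z$.
\end{lemma}

\begin{proof}
The null rows are independent of the weights and of each other, and their fields are asymptotically $\mathcal N(0,1+n/N_0)$. By (\ref{eq:tail}), their limiting contribution to $Q(z)/N$ is at most $\exp(2-\kappa^\eps-\kappa z/2)$.

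For a selected row we have $\kappa^2\Psi_j\ge\kappa^{2\eps}$ and $\Psi_j\le1/2$. By (\ref{eq:final}) and (\ref{eq:win}), a limiting margin below $1/\kappa-z$ requires
\[
\zeta<-\eps\kappa\Psi_j-z/2\qquad\text{or}\qquad h_{\max}<\kappa-\kappa^{\eps-1}-z/2 .
\]
The first event has probability at most $\exp(-\eps^2\kappa^{2\eps}/10-\eps\kappa z/10)$. The second has probability at most $\exp(-e^{\kappa^\eps/2})$ by (\ref{eq:tail}), and at most $e^{4\kappa+8-2z}$ by considering a single bin. Taking the geometric mean of these two bounds, we find that the limit superior of $\E Q(z)/N$ is at most $\iota e^{-z}/2$.

The derivation of (\ref{eq:final}) applies jointly to two selected rows. Their variables at recruitment have independent limits. At each step, the second sums in (\ref{eq:three}) have a joint Gaussian limit which has zero covariance and does not depend on the past. The two margins are thus asymptotically independent, and Chebyshev's inequality gives the first claim.

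Each margin is bounded in absolute value by a sum of boundedly many terms. These are constants, normalized sums of conditionally independent bounded variables with means $O(N^{-1/2})$, and normalized differences of binomial counts, which bound the third sum in (\ref{eq:three}). By Hoeffding's inequality, their exponential moments of every fixed order are bounded uniformly in $N$. This gives the second claim.
\end{proof}

\subsection{The repair}

A pair with sign $x$ changes the margin of a row by $xw/\sqrt{N_0}$. The variables $w$ of different rows and pairs are i.i.d., symmetric and bounded, with variance $2$. For an unlisted row, $\E xw=0$. For a listed row, symmetry and the central limit theorem give
\[
\E xw=R_j^{-1}\,\E\Big|\sum_{\text{list}}w\Big|\ge R_j^{-1/2}
\]
for large $N$, since $R_j\ge\sqrt{\iota N}$. A listed row therefore gains on average at least
\[
\frac{n_j}{\sqrt{R_jN_0}}\ge\frac13\,\nu\,\iota^{-1/4}\,2^j\ge2^{j+2}
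\]
at stage $j$. Let $\zeta_j$ be the gain of a row minus its conditional mean. Given the past, it is a sum of i.i.d.\ terms of size $O(N^{-1/2})$ with total variance at most $7\nu2^{-j}$. Hence
\begin{equation}
\E[e^{\beta\zeta_j}\mid\text{past}]\le\exp(7\beta^2\nu2^{-j})\qquad(|\beta|\le N^{1/4}).\label{eq:mgf}
\end{equation}

Suppose the list at stage $j$ is not truncated. All mean gains are nonnegative, so a row can end this stage with margin below $\tau_j$ only if
\begin{enumerate}
\item[(i)] $\zeta_j<-(\tau_{j-1}-\tau_j)$, or
\item[(ii)] $\zeta_1+\dots+\zeta_{j-1}<-2^j$, or
\item[(iii)] its margin before the repair was below $-2^j$.
\end{enumerate}
Let $Q_j$ count the rows satisfying one of these conditions, and let $Q_0=Q(0)$. Apply (\ref{eq:mgf}) with $\beta=-\kappa^{11}2^{j/2}$ for (i) and with $\beta=-\kappa^{11}$ for (ii). Each of the two events has probability at most $e^7\exp(-\kappa^{10}2^{j/4}/6)$. There are at most $(K+1)N$ constrained rows, so the expected number satisfying (i) or (ii) is at most $\iota N\exp(-2^{j/4})$.

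For fixed $j$, the vectors $(\zeta_1,\dots,\zeta_j)$ of two different rows have independent Gaussian limits. Indeed $\E(xw)(xw')=0$, while $\E xw=O(N^{-1/2})$. Chebyshev's inequality and Lemma~\ref{lem:margins} give, w.h.p.,
\[
Q_j\le3\iota N\exp(-2^{j/4})<R_{j+1}.
\]
Uniformly in $j\le j_*$ we also have $\E Q_j\le CN\exp(-2^{j/4})$, with $C$ independent of $N$ and $j$. By Markov's inequality, $\Prob(Q_j>R_{j+1})$ is bounded by a summable sequence independent of $N$. Dominated convergence gives $\sum_j\Prob(Q_j>R_{j+1})\to0$. By induction on $j$, w.h.p.\ no list is truncated.

Finally $\E Q_{j_*}\to0$. So w.h.p.\ every final margin is at least $\tau_{j_*}\ge\kappa^{-1}N^{-1/32}$. By (\ref{eq:tune}), the true threshold for the fields is $\vartheta_*+O(N^{-1/2})$. Hence every recruited target fires and every null pattern is silent.

\subsection{Stability}

The reserved synapses number $3n\le\frac12N(\log K)^{-10}$. It therefore suffices to show that the expected fraction of main weights changed by redrawing one block tends to zero, uniformly in the block, as $N\to\infty$ and then $T\to\infty$. Run the rule on both inputs with the same seed, and argue by induction on $s$.

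The redrawn block contains a vanishing fraction of each group. Any other pattern of group $s$ is independent of both current weight vectors. By the induction hypothesis, its two field vectors differ by a vanishing amount in mean square. The gap between its two largest fields has an almost surely positive limit in law. So the expected fraction of selected rows that differ between the two runs vanishes.

The entries of $\xi'$ in pool $s$ are independent of the past of both runs. The two values of $Z_i$ thus differ by a sum of conditionally independent centred terms, whose variance vanishes in expectation. Since $Z_i$ has a bounded density, the probability that the two decisions for synapse $i$ differ also vanishes. This completes the induction and the proof of Theorem~\ref{thm:lower}. \qed

\end{document}
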